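# The Zero-Error Capacity of AI Classification Based on Rademacher Complexity and Shannon Entropy

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A classifier answers n adaptively chosen yes/no questions. Its pattern of mistakes is known only to lie in a class F. How many categories can be told apart with zero error if F has Rademacher complexity at most ρ? We determine the guaranteed rate exactly. It is 1 − h(ρ/2) for ρ ≤ 2 − T and (1 − 2ρ) log₂T for 2 − T ≤ ρ ≤ 1/2, where h is the binary entropy and T = 1.839… is the tribonacci constant. Beyond 1/2 it is zero. More generally, we find the exact rate under simultaneous bounds on the Rademacher complexity, entropy and Gaussian complexity of F, for every size L of the output list. The rate is positive if and only if one of the three bounds is below L/(L+1). Hamming balls are asymptotically the largest classes of given Rademacher complexity, but they cease to be the hardest to correct at ρ = 0.1607….**

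*Impact Statement:* **The classical theory of adaptive error correction limits the number of mistakes. A trained model may instead make many mistakes with a simple structure. We show exactly what standard complexity measures guarantee about correcting such mistakes, and give a questioning strategy that attains the guarantee.**

## I. INTRODUCTION

Zhou [1] views a trained classifier as a communication channel and proposes to remove its errors by coding. That paper sketches a decreasing map φ from Rademacher complexity to Shannon rate, with φ(0) = 1 and φ(1) = 0, and suggests a "1/2 criterion" for reaching zero error. The map is described only qualitatively.

These end points have an operational meaning if the class being measured is the class of the classifier's possible *error patterns*. A single known pattern can be subtracted, leaving rate 1. If every pattern is possible, the rate is 0. We adopt this reading and ask: **what zero-error rate is guaranteed by the complexity of the error class alone?**

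## II. BACKGROUND

When the error class is the Hamming ball of radius τn, the problem is the Rényi–Ulam liar game, or equivalently coding with noiseless feedback. Berlekamp [2] and Zigangirov [3] found its capacity. It is 1 − h(τ) up to τ = (3 − √5)/4, and then (1 − 3τ) log₂((1 + √5)/2) up to τ = 1/3. Spencer and Winkler [4] gave a simple strategy reaching the threshold 1/3. List decoding for the ball was introduced by Shayevitz [5]. Gupta and Zhang [6] found the threshold 3/7 for lists of size two and upper bounds for longer lists. Beluhov [7] formulated the liar game with a general restriction on the string of lies and studied forbidden substrings.

Rademacher and Gaussian complexities are treated in [8]. The closest link to entropy is due to Barvinok and Samorodnitsky [9, Theorem 3.9]. They showed that a class of Rademacher complexity ρ has at most $2^{nh(\rho/2)}$ members, and that the ball of radius ρn/2 is asymptotically extremal.

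These tools already give a baseline. By the contraction principle [10], F ⊕ F has Rademacher complexity at most 2ρ. By [9], a greedily chosen code therefore has rate at least 1 − h(ρ) for ρ < 1/2. Our contribution is the exact rate, which to our knowledge has not been determined before.

Several ingredients are borrowed:

- Our converse follows Berlekamp's plan [2] of a volume argument followed by an endgame, with a different endgame.
- Using the complexity of the remaining possibilities as a potential comes from sequential prediction [11], [12].
- Capped exponential weights appear in online learning [13].

The main new step is Lemma 2, which controls a few leading candidates and exponentially many minor ones with a single potential.

**Section III** gives the model and the questioning method. **Section IV** proves the capacity formula and the 1/2 criterion. **Section V** contains examples and open questions, and **Section VI** concludes.

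## III. METHODOLOGY

An object, such as a CT scan, belongs to one of M categories. In each of n trials we choose a set of categories and ask the classifier whether the object belongs to it. The choice may depend on earlier answers.

Formally, a *code* is a family of bits $x_i(m,y_1,\dots,y_{i-1})$, for $1\le m\le M$ and $1\le i\le n$. If the true category is m, the answers are

$$y_i=x_i(m,y_1,\dots,y_{i-1})\oplus f_i .$$

The error pattern $f=(f_1,\dots,f_n)$ is an arbitrary member of a known nonempty class $F\subseteq\{0,1\}^n$. It records all wrong answers, whether they come from training or from noise.

A category is *consistent* with y if it produces y for some $f\in F$. The code has *zero error with list size L* if every y has at most L consistent categories. Let $M_L(F)$ be the largest M for which such a code exists. The case L = 1 is exact classification.

The method analysed below has five steps.

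1) Give every category the score zero.

2) For each category, record the errors that must have occurred if it is the true one. Compute how much each possible next error bit would reduce the complexity of the remaining patterns. A large reduction will mean a small score increment.

3) Convert the scores into probability weights, none exceeding 1/(L+1).

4) Form the next question. Place the heavy categories greedily, then use the light ones to even out the two possible answers.

5) Update the scores and return to 2). After n trials, output the consistent categories.

## IV. THEORY AND ANALYSIS

Throughout, log has base 2, ln has base e, and h is the binary entropy in bits. The integer L ≥ 1 is fixed, and

$$\kappa=\frac{L}{L+1}.$$

Let $\sigma_i$ be independent uniform signs and $Z_i$ independent standard normal variables. Define

$$V_R(F)=E\max_{f\in F}\sum_i\sigma_i(-1)^{f_i},\qquad V_H(F)=\log|F|,\qquad V_G(F)=\sqrt{\tfrac{\pi}{2}}\;E\max_{f\in F}\sum_i Z_i(-1)^{f_i}.$$

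Divided by n, these are the Rademacher complexity, entropy and Gaussian complexity of F. Each is then 0 for a single pattern and 1 for the whole cube.

For $\boldsymbol\rho=(\rho_R,\rho_H,\rho_G)\in[0,1]^3$, the number of categories that these bounds guarantee is

$$M_L(n,\boldsymbol\rho)=\min\{M_L(F):\ \emptyset\ne F\subseteq\{0,1\}^n,\ V_j(F)\le n\rho_j\text{ for }j=R,H,G\}.$$

Setting $\rho_j=1$ removes the j-th constraint.

To each measure we attach a profile on [0,1]:

$$\psi_R(\tau)=2\min(\tau,1-\tau),\qquad \psi_H(\tau)=h(\tau),\qquad \psi_G(\tau)=e^{-z^2/2}\ \text{ where }P(Z_1>z)=\tau .$$

Each profile is continuous and symmetric about 1/2, with value 0 at the end points and 1 at 1/2. Let Γ ⊂ ℝ⁴ consist of one curve and one further point:

$$\Gamma=\Big\{\big(\psi_R(\tau),\psi_H(\tau),\psi_G(\tau),\,1-h(\tau)\big):0\le\tau\le\tfrac12\Big\}\ \cup\ \{(\kappa,\kappa,\kappa,0)\}.$$

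We write its points as $(\mathbf r,c)$, where c is the last coordinate.

**Theorem 1:** For every L ≥ 1 and $\boldsymbol\rho\in[0,1]^3$,

$$\lim_{n\to\infty}\frac1n\log M_L(n,\boldsymbol\rho)=\Phi_L(\boldsymbol\rho):=\min\{c:\ (\mathbf r,c)\in\operatorname{conv}\Gamma,\ r_j\le\rho_j\text{ for all }j\}.\tag{1}$$

The proof uses two lemmas and the following notation.

- For a word u, $F_u$ is the set of words v with $uv\in F$.
- Ball(n,τ) is the set of words of length n with at most τn ones.
- $U_b$ is the set of words made of L+1 blocks of length b, at least one of which is all zero.

The curve in Γ comes from the balls, and the further point comes from $U_b$.

**Lemma 1:** Each $V_j$ is monotone under inclusion, additive over Cartesian products, and zero on single words, including the empty word. Moreover:

(a) If $F_a\neq\emptyset$ for a bit a, then $V_j(F_a)\le V_j(F)$. If both $F_0$ and $F_1$ are nonempty, then for every τ ∈ [0,1],

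$$V_j(F)\ge\psi_j(\tau)+(1-\tau)V_j(F_0)+\tau V_j(F_1).\tag{2}$$

(b) $V_j(\mathrm{Ball}(n,\tau))\le n\psi_j(\tau)$ for τ ≤ 1/2.

(c) $V_j(U_b)\le Lb+O(\sqrt b)$.

**The proof** of the opening statement is immediate from the definitions. The first part of (a) then follows from $\{a\}\times F_a\subseteq F$.

For j = H, the right side of (2) is the entropy of a distribution on F, so it is at most log|F|. Part (b) is the standard bound on the volume of a ball. Part (c) follows from $|U_b|\le(L+1)2^{Lb}$.

For j = R or G, put $\xi_i=\sigma_i$ or $\xi_i=\sqrt{\pi/2}\,Z_i$, respectively. These variables are symmetric with $E|\xi_i|=1$, so

$$V_j(F)=2E\max_{f\in F}\sum_i\xi_if_i .$$

Also, $\psi_j(\tau)$ is the maximum of $2E[\xi_1I]$ over random bits I with mean τ. The maximum is attained by setting I = 1 on the largest values of $\xi_1$, randomizing at ties. In particular $\psi_j$ is concave, and by symmetry it is nondecreasing on [0,1/2].

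For (2), take $f_1$ to be this optimal bit I, which is independent of $\xi_2,\dots,\xi_n$. Then choose the remaining bits optimally in $F_I$.

For (b), let $\tau_i$ be the mean of the i-th bit of a maximizer. Then $\sum_i\tau_i\le\tau n$, so $V_j\le\sum_i\psi_j(\tau_i)\le n\psi_j(\tau)$.

For (c), $V_j(U_b)$ is the expected maximum of L+1 sums, each adding $2\max(\xi_i,0)$ over all blocks but one. Each sum has mean Lb and variance O(b). □

The second lemma concerns a game with M ≥ L+1 scores $S_1,\dots,S_M$, all initially zero, and parameters γ ≥ 0 and B > 0. In each of n rounds, every index m is offered a pair $(p_m,q_m)$. The pair may depend on the past, and it satisfies

$$-B\le q_m\le p_m\le B,\qquad p_m+q_m\le0,\qquad p_m\le(L+1)\gamma,\qquad e^{p_m}+e^{q_m}\le2e^{\gamma}.\tag{3}$$

The player *orients* each pair, by setting $(\Delta_m(0),\Delta_m(1))$ equal to $(p_m,q_m)$ or to $(q_m,p_m)$. An opponent then picks a bit y, and $\Delta_m(y)$ is added to each $S_m$.

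**Lemma 2:** The player has a deterministic strategy under which the average of the L+1 largest final scores is at most

$$\ln M+n\gamma+(e^{2B}+2B^2+1)\,n^{2/3}.$$

**The proof** uses a potential. Put $K=n^{2/3}$ and $\delta=n^{-1/3}$. Let $\mathcal P$ be the set of probability vectors ν on {1,…,M} with every $\nu_m\le1/(L+1)$. Define

$$J_S(\nu)=\sum_m\Big(\nu_mS_m-\nu_m\ln\nu_m-\frac K2\nu_m^2\Big),\qquad \Psi(S)=\max_{\nu\in\mathcal P}J_S(\nu).$$

Initially Ψ ≤ ln M. Taking ν uniform on the L+1 largest scores shows that their average is always at most Ψ + K/2. It therefore suffices to keep the increase of Ψ in every round at most

$$\gamma+\delta e^{2B}+\frac{2B^2}{K\delta}.\tag{4}$$

*A) The effect of one round.* Let μ maximize $J_S$. Every $\mu_m$ is positive, since otherwise a small move towards the uniform vector would increase $J_S$. Put

$$d_m=\nu_m\ln(\nu_m/\mu_m)-\nu_m+\mu_m\ge0 .$$

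Expand $J_S$ exactly around μ and use the optimality condition $\langle\nabla J_S(\mu),\nu-\mu\rangle\le0$. For all $\nu\in\mathcal P$, this gives

$$J_S(\nu)\le\Psi(S)-\sum_m\Big(d_m+\frac K2(\nu_m-\mu_m)^2\Big).\tag{5}$$

Call m *heavy* if $\mu_m>\delta$ and *light* otherwise. There are at most 1/δ heavy indices. Let ℓ be the total weight of the light ones. For $\Delta\in[-B,B]^M$, put

$$A=\sum_{\text{heavy}}\mu_m\Delta_m,\qquad t=\ln\Big(\frac1\ell\sum_{\text{light}}\mu_me^{\Delta_m}\Big),$$

with t = 0 if ℓ = 0. Then |t| ≤ B, and (5) yields

$$J_{S+\Delta}(\nu)-\Psi(S)\le t+\sum_m\Big[\nu_m(\Delta_m-t)-d_m-\frac K2(\nu_m-\mu_m)^2\Big].$$

For heavy m, drop $d_m$ and maximize over $\nu_m$. The bracket is then at most $\mu_m(\Delta_m-t)+2B^2/K$.

For light m, drop the square and maximize over $\nu_m$. The bracket is then at most $\mu_m(e^{\Delta_m-t}-1)$, and these bounds sum to zero by the choice of t. Hence

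$$\Psi(S+\Delta)-\Psi(S)\le A+\ell t+\frac{2B^2}{K\delta}.\tag{6}$$

Write $A_y$ and $t_y$ for the values at Δ = Δ(y), and put $W_y=A_y+\ell t_y$. It remains to orient the pairs so that $W_0$ and $W_1$ are both at most $\gamma+\delta e^{2B}$. Note that (3) implies $q_m\le0$.

*B) The heavy indices.* Orient these one at a time, always giving $p_m$ to the smaller of the running sums $A_0,A_1$. Since $p_m+q_m\le0$, we always have $A_0+A_1\le0$, so the smaller sum is nonpositive. After the step, that sum is at most $\mu_mp_m\le\gamma$, and the other sum has not increased. At the end,

$$A_0\le\gamma,\qquad A_1\le\gamma,\qquad A_0+A_1\le0 .$$

If ℓ = 0 we are done.

*C) The light indices.* For every orientation, (3) gives $e^{t_0}+e^{t_1}\le2e^\gamma$. Thus $t_0+t_1\le2\gamma$, and so

$$W_0+W_1\le2\gamma.\tag{7}$$

Start with $\Delta_m(0)=q_m$ for all light m. Then $t_0\le0$ and $W_0\le\gamma$. Now reverse the light pairs one at a time. The sum $\sum_{\text{light}}\mu_me^{\Delta_m(0)}$ is at least $\ell e^{-B}$, and a reversal raises it by at most $\delta e^B$. Each reversal therefore raises $W_0$ by at most $\delta e^{2B}$.

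If $W_0$ ever exceeds γ, stop at the first such moment. Then $W_0\le\gamma+\delta e^{2B}$, and $W_1<\gamma$ by (7).

Otherwise all light pairs end up reversed with $W_0\le\gamma$. Then $t_1\le0$, so $W_1\le\gamma$ as well.

In both cases (6) gives (4). □

**The sufficient proof** of Theorem 1 shows that the rate $\Phi_L(\boldsymbol\rho)$ is attained for every admissible F. Fix multipliers $\lambda_R,\lambda_H,\lambda_G\ge0$. Put $\Lambda=\sum_j\lambda_j$, $V=\sum_j\lambda_jV_j$, and

$$g=\max_{(\mathbf r,c)\in\Gamma}\Big[\sum_j\lambda_j(1-r_j)-c\Big].\tag{8}$$

The point (κ,κ,κ,0) gives g ≥ Λ/(L+1). The point with τ = 0 gives g ≥ Λ − 1.

Fix D > Λ and put $g'=\log(2^g+2^{-D})$. For a word u of length less than n and a bit a, define

$$s(u,a)=\begin{cases}\max\{\Lambda+V(F_{ua})-V(F_u),\,-D\}&\text{if }F_{ua}\ne\emptyset,\\ -D&\text{otherwise.}\end{cases}$$

Writing $s_a=s(u,a)$, we claim that

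$$-D\le s_a\le\Lambda,\qquad s_0+s_1\le0,\qquad 2^{s_0}+2^{s_1}\le2\cdot2^{g'}.\tag{9}$$

The first claim follows from Lemma 1(a). If one of $s_0,s_1$ equals −D, the other two claims follow from D > Λ and Λ ≤ g + 1.

Otherwise both $F_{u0}$ and $F_{u1}$ are nonempty and neither value is truncated. Applying (2) to $F_u$ gives

$$(1-\tau)s_0+\tau s_1\le\sum_j\lambda_j(1-\psi_j(\tau))\qquad(0\le\tau\le1).$$

At τ = 1/2 this says $s_0+s_1\le0$. Together with (8) and the symmetry of the profiles, it also gives

$$\log(2^{s_0}+2^{s_1})=\max_{0\le\tau\le1}\big[(1-\tau)s_0+\tau s_1+h(\tau)\big]\le g+1 .$$

This proves (9).

We now build a code with M ≥ L+1 categories. Before trial i, let $u_m$ be the error prefix implied by category m and the answers so far. Offer m the two numbers $s(u_m,0)\ln2$ and $s(u_m,1)\ln2$. By (9) and Λ ≤ (L+1)g, they satisfy (3) with γ = g′ ln 2 and B = D ln 2.

If the code assigns the bit x to m, the answer y appends x ⊕ y to $u_m$. We take the score increment to be $s(u_m,x\oplus y)\ln2$. The two choices of x thus realize the two orientations, and we choose x by the strategy of Lemma 2.

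Suppose m is consistent at the end, so that $u_m\in F$. By telescoping, its score divided by ln 2 is at least

$$n\Lambda-V(F)\ge n\sum_j\lambda_j(1-\rho_j).$$

By Lemma 2, there cannot be L+1 such categories when

$$\log M<n\Big(\sum_j\lambda_j(1-\rho_j)-g'\Big)-C_Dn^{2/3},$$

where $C_D$ depends only on D. Codes with M ≤ L have zero error trivially. Letting n → ∞ and then D → ∞, we obtain

$$\liminf_{n\to\infty}\frac1n\log M_L(n,\boldsymbol\rho)\ \ge\ \sum_j\lambda_j(1-\rho_j)-g\ =\min_{(\mathbf r,c)\in\operatorname{conv}\Gamma}\Big[c+\sum_j\lambda_j(r_j-\rho_j)\Big].$$

Finally, take the supremum over λ ≥ 0. The bracket is affine in each of λ and $(\mathbf r,c)$, and conv Γ is compact. The minimax theorem [14] therefore lets us exchange the supremum and the minimum. The inner supremum is c if all $r_j\le\rho_j$, and +∞ otherwise. The result is $\Phi_L(\boldsymbol\rho)$.

**The necessary proof** constructs admissible classes that allow no higher rate. If some $\rho_j=0$, then only the point with τ = 0 is feasible in (1). So $\Phi_L=1$, and the trivial bound $M_L(F)\le L2^n$ suffices.

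Assume now that all $\rho_j>0$. Write a minimizer $(\mathbf r,c)$ of (1) as a convex combination of (κ,κ,κ,0), with weight $w_0$, and curve points $\tau_1,\dots,\tau_k$, with weights $w_1,\dots,w_k$. Fix ε ∈ (0,1) and put

$$n_i=\lfloor(1-\varepsilon)w_in\rfloor\ \ (1\le i\le k),\qquad b=\Big\lfloor\frac{(1-\varepsilon)w_0n}{L+1}\Big\rfloor,\qquad N=n-(L+1)b .$$

Let $n_0=N-\sum_{i\ge1}n_i=\varepsilon n+O(1)$, and define

$$Q=\{0^{n_0}\}\times\prod_{i=1}^k\mathrm{Ball}(n_i,\tau_i),\qquad F=Q\times U_b .$$

By Lemma 1, $V_j(F)\le(1-\varepsilon)nr_j+o(n)\le n\rho_j$ for large n. So F is admissible.

Take any code with M categories. For a fixed category, distinct patterns in Q give distinct answers in the first N trials. If $M|Q|>L2^N$, some answer prefix therefore arises from L+1 distinct categories $m_1,\dots,m_{L+1}$, each with error prefix in Q.

Continue this prefix by answering, throughout the a-th of the last L+1 blocks, exactly as category $m_a$ would without errors. The error pattern implied by $m_a$ vanishes on block a, so it belongs to F. All L+1 categories are then consistent, and the code fails.

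Hence $M_L(F)\le L2^N/|Q|$. Since $\log|\mathrm{Ball}(n_i,\tau_i)|=n_ih(\tau_i)-o(n)$,

$$\log M_L(F)\le n_0+\sum_{i=1}^kn_i(1-h(\tau_i))+o(n)\le n(\varepsilon+c)+o(n).$$

Letting ε → 0 completes the proof of Theorem 1. □

We now make formula (1) explicit. The map from Rademacher complexity alone to rate is $\phi_L(\rho)=\Phi_L(\rho,1,1)$.

**Theorem 2:**

(a) $\Phi_L(\boldsymbol\rho)>0$ if and only if $\min(\rho_R,\rho_H,\rho_G)<L/(L+1)$. For exact classification the threshold is 1/2.

(b) Let $T_L$ be the unique root in (1,2) of $T^{L+2}(2-T)^L=1$. Then

$$\phi_L(\rho)=\begin{cases}1-h(\rho/2),&0\le\rho\le2-T_L,\\[2pt] (1-\rho/\kappa)\log T_L,&2-T_L\le\rho\le\kappa,\\[2pt] 0,&\kappa\le\rho\le1.\end{cases}\tag{10}$$

Here $T_1$ is the tribonacci constant, which satisfies T³ = T² + T + 1, and $T_2$ is the golden ratio.

(c) Under an entropy bound alone, $\Phi_L(1,\eta,1)=\max(0,\,1-\eta/\kappa)$.

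**The proof** is a study of conv Γ.

(a) Every point of Γ has c ≥ 0, with equality only at (κ,κ,κ,0) and (1,1,1,0). So the minimum in (1) is zero exactly when all $\rho_j\ge\kappa$.

(b) The function (L+2) ln T + L ln(2−T) is strictly concave. It vanishes at T = 1, peaks at T = 2 − κ, and tends to −∞ as T → 2. So $T_L$ exists, is unique, and $\rho_0:=2-T_L<\kappa$.

The tangent at $\rho_0$ to the convex function $1-h(r/2)$ is

$$\frac r2\log(2-T_L)+\Big(1-\frac r2\Big)\log T_L=\Big(1-\frac r\kappa\Big)\log T_L .$$

It follows that the right side of (10), which we call θ(ρ), is convex and nonincreasing. It also follows that $c\ge\theta(r_R)$ on Γ, and hence on conv Γ. Thus $\phi_L\ge\theta$.

Equality is attained in the three ranges by, respectively, a point of the curve, a point of the segment from the curve point $\tau=\rho_0/2$ to (κ,κ,κ,0), and (κ,κ,κ,0) itself. The descriptions of $T_1$ and $T_2$ follow by dividing T³(2−T) − 1 and T²(2−T) − 1 by T − 1.

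(c) The inequalities c ≥ 0 and $c\ge1-r_H/\kappa$ hold on Γ, and hence on conv Γ. The segment from (0,0,0,1) to (κ,κ,κ,0) attains the resulting bound. □

Asking only for error approaching zero does not raise these rates. Given any code and list decoder, call a category *safe* if it is listed under every $f\in F$. The safe categories form a zero-error code. So at rates above $\Phi_L$, there are admissible classes for which only an exponentially small fraction of the categories can be safe.

## V. EXAMPLES AND FUTURE WORK

We take L = 1 in the examples.

*Two classifiers of equal complexity.* The first may err on any quarter of the trials. The second may err freely, but only within the first half or only within the second half, so its error class is $U_{n/2}$. Both classes have Rademacher complexity 1/2 + o(1), and the first is exponentially larger. Yet the first allows rate 0.174 by [2], [3]. The second cannot separate even two categories, by the block argument in the necessary proof.

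*The curve.* The table compares the baseline of Section II, the exact guarantee (10), and the capacity of the Hamming ball of the same Rademacher complexity.

| ρ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Baseline 1 − h(ρ) | 0.531 | 0.278 | 0.119 | 0.029 | 0 |
| Exact guarantee φ₁(ρ) | 0.714 | 0.527 | 0.352 | 0.176 | 0 |
| Hamming ball [2], [3] | 0.714 | 0.531 | 0.390 | 0.278 | 0.174 |

With τ = ρ/2, the Berlekamp–Zigangirov formula coincides with $\phi_2(\rho)$. So the worst class with a list of two has exactly the capacity of the ball with a single output. Also, $\phi_1<\phi_2$ precisely for $2-T_1<\rho<2/3$. This is the range in which the ball is not a worst class.

*Two measures together.* Rademacher complexity at most 0.2 guarantees rate 0.527, and entropy at most 0.3 guarantees rate 0.4. Suppose both bounds hold. Taking λ = (1.59, 0.345, 0) in (8) gives g = 0.9675, and hence rate at least 0.546. Each measure thus carries information that the other lacks.

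Three questions are not settled here.

- Our strategy tracks all M scores and evaluates the complexities of subclasses. We make no claim that it is computationally efficient.
- We have not determined the rate when all questions must be fixed in advance.
- Reference [1] proposes extensions to both Gaussian complexity and VC dimension. Theorem 1 covers the former only.

## VI. CONCLUSIONS

Applying complexity measures to a classifier's error patterns turns the qualitative map of [1] into a capacity problem with an exact answer. The results are as follows.

(1) Under any combination of bounds on Rademacher complexity, entropy and Gaussian complexity, the guaranteed zero-error rate is given by (1), for every list size.

(2) Exact classification at positive rate is guaranteed if and only if one of the three bounds is below 1/2. For lists of size L, the threshold is L/(L+1).

(3) The map from Rademacher complexity to rate is (10). For exact classification, it agrees with the capacity of the Hamming ball up to complexity 0.1607…, and then falls linearly to zero at 1/2.
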